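# Efficiency criteria that elicit the mean

Claude

*Autonomous unpublished manuscript*

**Abstract**: Predictions for many time series are often ranked by averaging a dimensionless criterion, such as the Nash-Sutcliffe efficiency (NSE) or the Kling-Gupta efficiency (KGE). The average NSE is known to reward a data-weighted mean instead of the mean. We determine which criteria of these two kinds avoid such distortion. Without any smoothness assumption, we prove that a nonnegative loss that is consistent for the mean of Gaussian vectors solves John's ultrahyperbolic equations. If the loss is invariant under changes of unit and origin, as the NSE is, it must then be blind to bias, so it is never strictly consistent. If it is a function of the three KGE components, it must be a harmonic function on the Taylor diagram plus a function of the bias ratio. We find all continuous criteria of the second kind that are consistent under symmetric unimodal errors. They are parametrized by two measures on the unit interval. One of them, the harmonic efficiency, has a closed form and equals 1 for a perfect prediction and 0 for the climatology. It is strictly consistent for series of any length $d\ge3$, with no assumption on serial correlation or moments.

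## 1. Introduction

An average score is a sound basis for comparing predictions of the mean if its expectation is optimized by the true mean. The corresponding loss is then called consistent (Gneiting 2011). The squared error is consistent, but it carries units, so the largest series dominate its average. Efficiency criteria remove the units by dividing by statistics of the observed series. These statistics are random, and dividing by them changes the optimal prediction.

### 1.1 A practical example: A multiplicative error

Let $m\in\mathbb R^d$ be a positive, nonconstant hydrograph. Suppose that we observe $\underline y=\underline t\,m$, where $\underline t$ is uniform on $[1/2,3/2]$. The mean and the component-wise median both equal $m$. Among the predictions $cm$, however, the expected NSE is largest at $c\approx0.82$ and the expected KGE at $c\approx0.87$ (Section 6). Both criteria reward underprediction, however many series are averaged.

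### 1.2 Two families of efficiency criteria

Let $z$ be a prediction and $y$ a realization in $\mathbb R^d$. Write $\mu(y)$ for the sample mean and $y_c=y-\mu(y)\mathbf 1$ for the centered vector. The Nash-Sutcliffe loss is

$$L_{\rm NS}(z,y)=1-{\rm NSE}=\|z-y\|^2/\|y_c\|^2. \tag{1.1}$$

We say that a loss is of *Nash-Sutcliffe type* if it has the same invariance:

$$L(cz+b\mathbf 1,cy+b\mathbf 1)=L(z,y)\quad\text{for all }c>0,\ b\in\mathbb R. \tag{1.2}$$

The KGE is built from the variability ratio, the correlation and the bias ratio,

$$\alpha=\frac{\|z_c\|}{\|y_c\|},\qquad r=\frac{\langle z_c,y_c\rangle}{\|z_c\|\|y_c\|},\qquad \beta=\frac{\mu(z)}{\mu(y)}, \tag{1.3}$$

through $(1-{\rm KGE})^2=(\alpha-1)^2+(r-1)^2+(\beta-1)^2$. The first two components locate the prediction on the diagram of Taylor (2001). We identify this diagram with the closed upper half-plane $\overline{\mathbb H}$ by setting

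$$\zeta=\alpha\big(r+i\sqrt{1-r^2}\big), \tag{1.4}$$

with $\zeta=0$ when $z_c=0$. A loss is of *Kling-Gupta type* if, for some Borel $f:\overline{\mathbb H}\times\mathbb R\to[0,\infty)$,

$$L(z,y)=f(\zeta,\beta). \tag{1.5}$$

### 1.3 Problem formulation and contributions

Tyralis and Papacharalampous (2026a) proved that $L_{\rm NS}$ elicits $\mathbb E[\underline y\,\|\underline y_c\|^{-2}]/\mathbb E[\|\underline y_c\|^{-2}]$. Their simulations suggested that this functional agrees with the mean for Gaussian vectors, and they left that question open. We study the inverse problem: which efficiency criteria elicit the mean? Our contributions are the following.

(i) Consistency for Gaussian vectors forces a system of differential equations on the loss (Theorem 1).

(ii) No loss of Nash-Sutcliffe type that is bounded below is strictly consistent for Gaussian vectors, whatever its functional form (Theorem 2). The logarithm is essentially the only consistent transformation of $L_{\rm NS}$ (Corollary 1).

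(iii) Consistent losses of Kling-Gupta type are harmonic in $\zeta$ (Theorem 3). Our main result lists all the continuous ones that are consistent under symmetric unimodal errors (Theorem 4).

(iv) The list contains a closed-form skill score with the reference values of the NSE (Corollary 3). It gives consistent estimators across heterogeneous series and reproduces least squares on a single series (Propositions 2 and 3).

### 1.4 Manuscript structure

Section 2 covers related work and Section 3 the definitions and tools. The results are stated in Sections 4 and 5 and illustrated in Section 6. Sections 7 and 8 contain the discussion and conclusions. Notation is collected in Appendix A and all proofs are in Appendix B.

## 2. Literature review

### 2.1 Machine and statistical learning literature

On rich convex classes of distributions, the losses consistent for the mean are the Bregman losses (Savage 1971; Banerjee et al. 2005). On the positive half-line one of them is dimensionless (Patton 2011), but it is not normalized by the climatology. Characterizations of this kind rest on Osband's principle (Fissler and Ziegel 2016).

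Symmetric classes admit many more consistent losses. Sufficient conditions for functions of $z-y$ are classical (Anderson 1955; Sherman 1958; Granger 1969). Fissler and Ziegel (2019) study equivariant losses and one-dimensional centers of symmetry, and note that Osband's principle is unavailable in the symmetric setting. Theorem 1 supplies a necessary condition that takes its place. The equations in it are those of John (1938), known from the theory of the X-ray transform. We know of no earlier use of them in forecast evaluation. Our representation by elementary losses is modeled on that of Ehm et al. (2016) for quantiles and expectiles.

Skill scores are generally improper in finite samples (Murphy 1973; Gneiting and Raftery 2007). Bolin and Wallin (2023) study proper, locally scale invariant scores, which require a probabilistic forecast. Geometric means of squared errors have been recommended for their scale independence and robustness (Fildes 1992).

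### 2.2 Geosciences and environmental sciences literature

Besides the criterion of Nash and Sutcliffe (1970), eq. (1.2) covers its bounded version (Mathevet et al. 2006), its absolute-error version (Legates and McCabe 1999), the index of agreement (Willmott 1981) and the concordance correlation (Lin 1989). Eq. (1.5) covers the KGE (Gupta et al. 2009), its modification by Kling et al. (2012) and the skill scores of Taylor (2001).

The closest works are those of Tyralis and Papacharalampous (2026a; 2026b). The second shows that maximizing the KGE on one series inflates the least squares slopes, and it leaves the multi-series analysis of the KGE aside. Each of the two examines a single criterion.

## 3. Theoretical background

### 3.1 Classes of distributions and strictly consistent loss functions

Fix a nonempty open set $\mathcal C$ of positive definite matrices that is closed under multiplication by positive numbers. Let

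$$\mathcal N=\{N_d(m,\Sigma):m\in\mathbb R^d,\ \Sigma\in\mathcal C\}. \tag{3.1}$$

The set $\mathcal C$ may contain all positive definite matrices, or only those close to multiples of the identity. Our results hold for every choice.

For $d\ge3$, let $S$ be the sphere of unit vectors orthogonal to $\mathbf 1$. The class $\mathcal U$ consists of the distributions with a *center* $m$ in the following sense. For $\omega=\mathbf 1$ and for almost every $\omega\in S$, the variable $\langle\omega,\underline y-m\rangle$ has an even density that is nonincreasing on $(0,\infty)$. The center is unique and equals the mean when the mean exists.

The class $\mathcal U$ contains $\mathcal N$, the multivariate Student distributions and all centrally symmetric log-concave densities. It also contains invertible linear filters of independent innovations with symmetric unimodal densities. It is closed under mixtures with a common center.

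A loss is a Borel function $L:\mathbb R^d\times\mathbb R^d\to[-\infty,\infty]$. We set it to 0 on the null set of $y$ for which a formula is undefined.

**Definition 1** (after Gneiting 2011): A loss is *$\mathcal F$-consistent* if, for every $F\in\mathcal F$ with mean or center $m$, the expectation $\mathbb E_F[L(m,\underline y)]$ is finite and at most $\mathbb E_F[L(z,\underline y)]$ for all $z$. It is *strictly* $\mathcal F$-consistent if equality implies $z=m$.■

For losses that are not bounded below, we assume that

$$z\mapsto\mathbb E_F|L(z,\underline y)|\ \text{ is bounded on bounded sets, for every nondegenerate Gaussian }F. \tag{3.2}$$

### 3.2 Tools from analysis

Let $\pi$ be a smooth surjective submersion between open sets. Composition with $\pi$ extends to an injective map on Schwartz distributions and obeys the chain rule (Hörmander 1990, Section 6.1). Since $\pi$ is locally a coordinate projection, $f$ is locally integrable whenever $f\circ\pi$ is. By Weyl's lemma, a distribution with zero Laplacian is a harmonic function.

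Let $h$ be continuous with $\int|h(\rho)|(1+\rho^2)^{-1}d\rho<\infty$. Its Poisson integral is

$$P[h](\zeta)=\mathbb E\big[h(\operatorname{Re}\zeta+\underline\xi\operatorname{Im}\zeta)\big],\qquad\underline\xi\text{ standard Cauchy}. \tag{3.3}$$

It is continuous on $\overline{\mathbb H}$ and harmonic in $\mathbb H$. Conversely, let $u$ be bounded below, continuous on $\overline{\mathbb H}$ and harmonic in $\mathbb H$. Then $h=u|_{\mathbb R}$ satisfies the integrability condition and

$$u(\zeta)=P[h](\zeta)+c\operatorname{Im}\zeta\quad\text{for some }c\ge0 \tag{3.4}$$

(Axler et al. 2001, Chapter 7). McCullagh (1996) uses the same complex parametrization of Cauchy distributions.

## 4. Consistent efficiency criteria

### 4.1 The reflection identity

Write $K(z,e)=L(z,z+e)$. Let $K^\pm(z,e)=(K(z,e)\pm K(z,-e))/2$ be its even and odd parts in the error $e$.

**Theorem 1**: Let $d\ge1$. Let $L$ be $\mathcal N$-consistent, and suppose that it is bounded below or satisfies (3.2). Then (3.2) holds and, in the sense of distributions,

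$$\nabla_zK^+=\nabla_eK^-. \tag{4.1}$$

Equivalently, $\nabla_zL$ changes sign under the reflection $(z,y)\mapsto(z,2z-y)$. Consequently $L$ solves John's equations

$$\frac{\partial^2L}{\partial z_i\,\partial y_j}=\frac{\partial^2L}{\partial z_j\,\partial y_i}\quad\text{for all }i,j. \tag{4.2}$$

■

### 4.2 Criteria of Nash-Sutcliffe type

**Theorem 2**: Let $d\ge2$, and let $L$ be of Nash-Sutcliffe type, bounded below and $\mathcal N$-consistent. Then, for every $b\in\mathbb R$,

$$L(z+b\mathbf 1,y)=L(z,y)\quad\text{for almost all }(z,y). \tag{4.3}$$

In particular, $L$ is not strictly $\mathcal N$-consistent.■

An efficiency with a finite best value corresponds to a loss that is bounded below. The theorem therefore excludes every such modification of the NSE that retains (1.2). As a special case, the Nash-Sutcliffe functional cannot equal the mean throughout $\mathcal N$. The next result shows that the lower bound is needed.

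**Corollary 1**: Let $d\ge2$ and let $\psi$ be a Borel function. Suppose that $\psi(L_{\rm NS})$ is $\mathcal N$-consistent, and that it is bounded below or satisfies (3.2). Then $\psi(x)=b+c\log x$ for almost all $x>0$, with constants $b,c$. Conversely, $\log L_{\rm NS}$ is strictly $\mathcal N$-consistent.■

### 4.3 Criteria of Kling-Gupta type

From now on, $d\ge3$.

**Theorem 3**: If a loss of Kling-Gupta type is $\mathcal N$-consistent, then

$$f(\zeta,\beta)=u(\zeta)+g(\beta)\quad\text{almost everywhere}, \tag{4.4}$$

where $u$ is harmonic in $\mathbb H$ and $g$ is locally integrable.■

**Corollary 2**: If $\psi\ge0$ is Borel and $\psi((1-{\rm KGE})^2)$ is $\mathcal N$-consistent, then $\psi$ is almost everywhere constant on $(0,\infty)$.■

To describe the criteria that are consistent, define the *elementary profiles*

$$h_q(\rho)=\mathbb 1\{\rho<q\}+\frac{\mathbb 1\{(2q-1)\rho>q\}}{|2q-1|},\qquad q\in(0,1)\setminus\{1/2\},\ \rho\in\mathbb R. \tag{4.5}$$

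For a finite nonatomic measure $\lambda\ge0$ on $(0,1)$, put $h_\lambda=\int h_q\,d\lambda(q)$.

**Theorem 4**: Let $f:\overline{\mathbb H}\times\mathbb R\to[0,\infty)$ be continuous with $f(1,1)=0$, and let $L=f(\zeta,\beta)$. The following statements are equivalent.

(i) $L$ is $\mathcal U$-consistent.

(ii) $L$ is $\mathcal N$-consistent, and $\rho\mapsto f(\rho,1)$ and $\rho\mapsto f(1,\rho)$ are nonincreasing on $[0,1]$.

(iii) There are finite nonatomic measures $\lambda,\kappa\ge0$ on $(0,1)$ such that

$$f(\zeta,\beta)=P[h_\lambda](\zeta)+h_\kappa(\beta). \tag{4.6}$$

The measures are determined by $\lambda((\rho,1))=f(\rho,1)$ and $\kappa((\rho,1))=f(1,\rho)$, and every pair of such measures occurs. The loss is strictly $\mathcal N$-consistent if and only if both measures are nonzero. It is strictly $\mathcal U$-consistent if both have full support.■

### 4.4 Explaining the classification

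The point $\zeta=\rho\in[0,1]$ represents a prediction with perfect timing whose amplitude is damped by the factor $\rho$. A designer may choose any continuous, monotone penalty for damping, and likewise for underestimating the volume. Consistency then fixes all other values of the criterion.

This happens in two stages. On the Taylor diagram, the reflection $y\mapsto2z-y$ is the inversion in the semicircle $\alpha=r$. It carries the penalty from $[0,1]$ to the rest of the real axis. John's equations become Laplace's equation, which carries it from the axis to the whole diagram. In particular, the weight of correlation relative to variability is not a free choice.

### 4.5 Admissible distribution families

Theorem 4 cannot be extended to arbitrary skewed distributions, even by leaving the family (1.5).

**Proposition 1**: Let $L$ be bounded below, with $L(cz,cy)=L(z,y)$ for $c>0$. Suppose that $L$ is consistent for the mean on all mixtures of at most two members of $\mathcal N$. Then the prediction $z=0$ is optimal for every member of $\mathcal N$.■

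## 5. The harmonic efficiency for making and evaluating forecasts

### 5.1 A closed-form skill score

For $\zeta\in\overline{\mathbb H}$, using the principal argument, define

$$\Lambda(\zeta)=\frac2\pi\big(\log|w|+\arg w\big),\qquad w=\zeta+i(1-\zeta). \tag{5.1}$$

The *harmonic loss* and the *harmonic efficiency* are

$$L_{\rm H}(z,y)=\Lambda(\zeta)+\Lambda(\beta),\qquad{\rm HE}=1-L_{\rm H}. \tag{5.2}$$

**Corollary 3**: The loss $L_{\rm H}$ is dimensionless and strictly $\mathcal U$-consistent. Its expectation at the center is at most 2 for every member of $\mathcal U$. When $y_c\ne0$ and $\mu(y)\ne0$, we have ${\rm HE}\le1$, with equality if and only if $z=y$, and the climatology $z=\mu(y)\mathbf 1$ has ${\rm HE}=0$.■

### 5.2 $M$-estimation across series

**Proposition 2**: Let $(\underline x_j,\underline y_j)$, $j\ge1$, be independent copies of $(\underline x,\underline y)$. Suppose that the conditional distribution of $\underline y$ given $\underline x$ belongs to $\mathcal U$ and has center $M(\underline x|\theta_0)$. Let $M(x|\theta)$ be measurable in $x$ and continuous in $\theta$ on a compact metric space $\Theta\ni\theta_0$. Assume that $\Pr(M(\underline x|\theta)\ne M(\underline x|\theta_0))>0$ for $\theta\ne\theta_0$. Then every measurable choice

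$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\frac1n\sum_{j=1}^nL_{\rm H}\big(M(\underline x_j|\theta),\underline y_j\big) \tag{5.3}$$

converges in probability to $\theta_0$.■

The length $d$ stays fixed. The scale, correlation and tails of the errors may vary with $x$ and need not be known.

### 5.3 A single series with arbitrary errors

The components (1.3), and hence $L_{\rm H}$, can also be computed from the population moments of two real random variables.

**Proposition 3**: Let $\underline z,\underline m,\underline y$ be square-integrable real random variables with $\operatorname{Var}[\underline y]>0$ and $\mathbb E[\underline y]\ne0$. Suppose that $\underline y-\underline m$ is orthogonal in $L^2$ to $1$, $\underline m$ and $\underline z$. Then the population harmonic loss of $\underline m$ is smaller than that of $\underline z$, unless $\underline z=\underline m$ almost surely.■

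No symmetry is assumed here. Applied to an empirical distribution, the proposition shows that least squares gives the unique HE-maximizing fitted values in a linear model with an intercept.

It also applies when the observations, the predictions and the conditional mean given the forecaster's information are jointly stationary and ergodic, with the moments above. The conditional mean then maximizes the almost sure limit of the HE as $d\to\infty$. The NSE has both properties, whereas the KGE has neither (Tyralis and Papacharalampous 2026b).

## 6. Application

Return to Section 1.1, with $\underline t$ uniform on $[1-a,1+a]$ and $0<a<1$. The distribution of $\underline y=\underline t\,m$ belongs to $\mathcal U$. For $z=cm$, the loss $L_{\rm NS}$ is proportional to $(c/\underline t-1)^2$, and $1-{\rm KGE}=\sqrt2\,|c/\underline t-1|$. Differentiating the expected losses in $c$ gives the first three rows of Table 1. The last row follows from Corollary 3.

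Table 1. Optimal multiple $c$ of the true mean.

| Loss | Exact value | $a=0.25$ | $a=0.50$ | $a=0.75$ |
|---|---|---|---|---|
| $1-{\rm NSE}$ | $(1-a^2)\operatorname{artanh}(a)/a$ | 0.958 | 0.824 | 0.568 |
| $1-{\rm KGE}$ | $\sqrt{1-a^2}$ | 0.968 | 0.866 | 0.661 |
| $\log(1-{\rm NSE})$ | 1 | 1 | 1 | 1 |
| $1-{\rm HE}$ | 1 | 1 | 1 | 1 |

## 7. Discussion

### 7.1 Scope of the results

The vector $y$ may be a time series at one site or a set of sites at one time. The results thus cover both data orientations of Tyralis and Papacharalampous (2026a). Exact consistency refers to a prediction fixed before the vector is observed. For predictions updated within the scored series, and for skewed errors, we prove only the limiting statement of Section 5.3.

The negative results use an open set of covariance matrices. They do not address errors whose covariance is known up to scale. Theorem 4 classifies functions of $(\alpha,r,\beta)$, and we do not classify all dimensionless losses.

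### 7.2 Practical guide

(i) To aggregate NSE values under Gaussian errors, use the geometric mean of $1-{\rm NSE}$. Its drawback is that one nearly perfect series can dominate the result.

(ii) For an average with a finite best value and a climatology benchmark, use the HE. Like the KGE, it needs a variable with a natural zero. By Theorem 2, some dependence on the origin is unavoidable.

(iii) For a bounded criterion, take $d\lambda=d\kappa=2|2q-1|\,dq$ in eq. (4.6).

## 8. Conclusions

The distortion of the average NSE is a consequence of its invariance. No criterion with that invariance and a finite best value elicits the Gaussian mean. Among criteria built from the KGE components, consistent ones exist and are harmonic on the Taylor diagram. The continuous ones that are consistent under symmetric unimodal errors are exactly those of eq. (4.6), and the harmonic efficiency is an explicit member.

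## Appendix A Notation

Random variables are underlined. Norms and inner products are Euclidean, $\mathbf 1$ is the vector of ones, and $\mathbb H=\{\operatorname{Im}\zeta>0\}$. Derivatives of nonsmooth functions are distributional, and test functions are smooth with compact support. With $\varphi_\Sigma$ the density of $N_d(0,\Sigma)$, we write

$$R(z,m,\Sigma)=\int L(z,y)\varphi_\Sigma(y-m)\,dy,\qquad H(m,\Sigma)=R(m,m,\Sigma)=\int K^+(m,e)\varphi_\Sigma(e)\,de. \tag{A.1}$$

## Appendix B Proofs

**Lemma B.1**: Let $T$ be an even distribution on $\mathbb R^d$. Suppose that $T$ is a finite sum of derivatives, of order zero or higher, of functions that are integrable against every Gaussian density. If $\langle T,\varphi_\Sigma\rangle=0$ for all $\Sigma\in\mathcal C$, then $T=0$.

*Proof*: We have $\langle T,\exp(-e^{\rm T}Ae)\rangle=0$ for $A$ in an open set of positive definite matrices. Fix one such $A$ and put $\gamma(e)=\exp(-e^{\rm T}Ae)$. Differentiating in the entries of $A$ gives $\langle T,p\gamma\rangle=0$ for every monomial $p$ of even degree. Parity gives the same for odd degree. The Fourier transform of $\gamma T$ is entire, and all its derivatives vanish at 0. Hence $\gamma T=0$.■

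**Proof B.1** (Theorem 1):

*Integrability.* Suppose that $L$ is bounded below, and add a constant so that $L\ge0$. Fix $\Sigma\in\mathcal C$, a Gaussian density $p$ and a bounded set of predictions $z$. For large $s$ there is a constant $C$ such that, for these $z$ and all $y$,

$$p(y)\le C\varphi_{s\Sigma}(y-z),\qquad\varphi_{s\Sigma}(y-z)\le C\varphi_{2s\Sigma}(y).$$

Consistency then gives

$$\int L(z,y)p(y)\,dy\le C\,H(z,s\Sigma)\le C\,R(0,z,s\Sigma)\le C^2H(0,2s\Sigma)<\infty,$$

which is (3.2). In particular, $L$ is locally integrable.

*The first-order condition.* We use the envelope argument (Milgrom and Segal 2002). Fix $\Sigma\in\mathcal C$. By (3.2), $R(z,m,\Sigma)$ is smooth in $m$, with gradient bounded on bounded sets of $(z,m)$. Consistency gives

$$H(m',\Sigma)-H(m,\Sigma)\le R(m,m',\Sigma)-R(m,m,\Sigma),$$

and the same holds with $m$ and $m'$ exchanged. Thus $H(\cdot,\Sigma)$ is locally Lipschitz, and so differentiable almost everywhere. The nonnegative function $R(z,\cdot,\Sigma)-H(\cdot,\Sigma)$ vanishes at $z$. Therefore, for almost every $z$,

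$$\partial_iH(z,\Sigma)=-\int K^-(z,e)\,\partial_i\varphi_\Sigma(e)\,de. \tag{B.1}$$

For a test function $\chi$, put

$$a_+(e)=\int K^+(z,e)\partial_i\chi(z)\,dz,\qquad a_-(e)=\int K^-(z,e)\chi(z)\,dz.$$

Multiply (B.1) by $\chi$ and integrate by parts. This gives $\langle a_++\partial_ia_-,\varphi_\Sigma\rangle=0$ for every $\Sigma\in\mathcal C$. The distribution $a_++\partial_ia_-$ is even, so it vanishes by Lemma B.1. Thus $\partial_{z_i}K^+-\partial_{e_i}K^-$ annihilates all products of a test function of $z$ and a test function of $e$. This proves (4.1).

In the coordinates $(z,e)$, the gradient $\nabla_zL$ is $(\nabla_z-\nabla_e)K$. Its even part in $e$ is $\nabla_zK^+-\nabla_eK^-$, which gives the equivalent formulation.

*John's equations.* In the same coordinates, (4.2) reads $JK=0$, where $J=\partial_{z_i}\partial_{e_j}-\partial_{z_j}\partial_{e_i}$. By (4.1),

$$JK^+=(\partial_{e_j}\partial_{e_i}-\partial_{e_i}\partial_{e_j})K^-=0,\qquad JK^-=(\partial_{z_i}\partial_{z_j}-\partial_{z_j}\partial_{z_i})K^+=0.$$

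■

**Proof B.2** (Theorem 2):

Let $D=\langle\mathbf 1,\nabla_e\rangle$. By (1.2), $\langle\mathbf 1,\nabla_z\rangle K^+=0$. Applying (4.1) twice, we obtain

$$DK^-=0,\qquad\nabla_zDK=\nabla_zDK^+=\nabla_eDK^-=0. \tag{B.2}$$

This step also holds when (3.2) replaces the lower bound.

It follows that $K(z,e+b\mathbf 1)-K(z,e)$ has zero $z$-gradient for each $b$. Fix $\Sigma\in\mathcal C$, and take $\tau>0$ small enough that $\Sigma_\tau=\Sigma+\tau\mathbf 1\mathbf 1^{\rm T}\in\mathcal C$. Average over independent $\underline e\sim N_d(0,\Sigma)$ and $\underline b\sim N(0,\tau)$, as (3.2) permits. The continuous function $H(\cdot,\Sigma_\tau)-H(\cdot,\Sigma)$ then has zero gradient, so it is constant.

Put $I(\Sigma)=\inf_mH(m,\Sigma)$, which is finite because $L$ is bounded below. Taking infima identifies the constant:

$$H(z,\Sigma_\tau)-H(z,\Sigma)=I(\Sigma_\tau)-I(\Sigma)\quad\text{for all }z. \tag{B.3}$$

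We claim that $I$ is constant on $\mathcal C$. Scale invariance gives $I(c\Sigma)=I(\Sigma)$. Next, additional information cannot increase the optimal expected loss (cf. Holzmann and Eulert 2014). Specifically, if $\Sigma'-\Sigma$ is positive semidefinite and $\underline\eta\sim N_d(0,\Sigma'-\Sigma)$, then

$$H(m,\Sigma')=\mathbb E[R(m,m+\underline\eta,\Sigma)]\ge\mathbb E[H(m+\underline\eta,\Sigma)]\ge I(\Sigma).$$

Hence $I(\Sigma')\ge I(\Sigma)$. Each member of $\mathcal C$ is dominated by a multiple of any other, and the claim follows.

Both sides of (B.3) are therefore zero. Since $\partial_\tau\varphi_{\Sigma_\tau}=\tfrac12D^2\varphi_{\Sigma_\tau}$, differentiating at $\tau=0$ gives $\langle D^2K^+(z,\cdot),\varphi_\Sigma\rangle=0$. By Lemma B.1, $D^2K^+(z,\cdot)=0$.

Every mollification of $K^+(z,\cdot)$ is thus affine along lines parallel to $\mathbf 1$. It is also bounded below, so it is constant along them. Hence $DK^+=0$, and $DK=0$ by (B.2). Finally, $K(z,e-b\mathbf 1)=L(z+b\mathbf 1,z+e)$ by (1.2), which gives (4.3). For almost every $m$, the predictions $m$ and $m+\mathbf 1$ therefore have the same expected loss under $N_d(m,\Sigma)$.■

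**Proof B.3** (Corollary 1):

Work on the open set where $y_c\ne0$ and $\langle\mathbf 1,e\rangle\ne0$. There $K=\Gamma(v)$, with $\Gamma=\psi\circ\exp$ and $v=\log\|e\|^2-\log\|(z+e)_c\|^2$. Both $\nabla_zv=-2y_c/\|y_c\|^2$ and $Dv=2\langle\mathbf 1,e\rangle/\|e\|^2$ are nonzero, and $v$ is a submersion onto $\mathbb R$. Eq. (B.2) reads $\Gamma''(v)\,(Dv)\,\nabla_zv=0$. Hence $\Gamma''=0$.

Conversely, $\log L_{\rm NS}=2\log\|z-y\|-2\log\|y_c\|$. The last term is integrable and does not involve $z$. Up to an additive constant, $\log\|x\|$ is the average of $\log|\langle\omega,x\rangle|$ over all unit vectors $\omega$. For a normal variable $\underline t$ and any $a>0$, the probability $\Pr(|s-\underline t|\le a)$ is strictly decreasing in $|s-\mathbb E[\underline t]|$. So $\mathbb E[\log|s-\underline t|]$ is uniquely minimized at $s=\mathbb E[\underline t]$. Averaging over $\omega$ proves strict consistency.■

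**Proof B.4** (Theorem 3 and Corollary 2):

Choose orthonormal coordinates $(y_0,y')$ with $y_0=\sqrt d\,\mu(y)$, and likewise for $z$. Eqs. (4.2) retain their form. Consider the open set where $y_0\ne0$ and $z',y'$ are linearly independent. Identify the span of $z'$ and $y'$ with $\mathbb C$, so that $\zeta=z'/y'$. The vector fields

$$A=\langle y',\nabla_{z'}\rangle,\quad B=\langle z',\nabla_{y'}\rangle,\quad N_z=\langle z',\nabla_{z'}\rangle,\quad N_y=\langle y',\nabla_{y'}\rangle$$

preserve this span and fix $\beta=z_0/y_0$. They move $\zeta$ with velocities $1$, $-\zeta^2$, $\zeta$ and $-\zeta$, respectively. In particular, $(z,y)\mapsto(\zeta,\beta)$ is a submersion onto $\mathbb H\times\mathbb R$, and Section 3.2 applies.

*Separation.* Write $f_\beta=\partial_\beta f$. Then $\partial_{z_0}L=f_\beta/y_0$ and $\partial_{y_0}L=-\beta f_\beta/y_0$. So (4.2) with $i=0$ gives

$$(\partial_{y_j}+\beta\partial_{z_j})f_\beta(\zeta,\beta)=0,\qquad j\ge1.$$

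Multiply by $y_j$ or by $z_j$, and sum over $j$. It follows that $f_\beta$ is annihilated by the two real vector fields with velocities $\beta-\zeta$ and $\zeta(\beta-\zeta)$. These are linearly independent over $\mathbb R$ at every $\zeta\in\mathbb H$. Hence $\nabla_\zeta f_\beta=0$.

Thus $f$ annihilates $\chi_1(\zeta)\chi_2(\beta)$ whenever both test functions have integral zero. This gives (4.4). Up to constants, $u$ and $g$ are the averages of $f$ against fixed test functions of integral one.

*Harmonicity.* Multiply (4.2) by $y_iz_j$ and sum over $i,j\ge1$. The result is

$$(AB-N_y-N_zN_y)L=0.$$

Let $\partial,\bar\partial$ be the Wirtinger derivatives in $\zeta$, and put $N=\zeta\partial+\bar\zeta\bar\partial$. On functions of $(\zeta,\beta)$, the operator above equals

$$-(\partial+\bar\partial)(\zeta^2\partial+\bar\zeta^2\bar\partial)+N+N^2=-(\zeta-\bar\zeta)^2\partial\bar\partial=(\operatorname{Im}\zeta)^2\Delta_\zeta.$$

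Hence $\Delta u=0$, and Weyl's lemma proves Theorem 3.

For Corollary 2, write $f=\psi(Q)$ with $Q=(\alpha-1)^2+(r-1)^2+(\beta-1)^2$. Separation gives

$$0=\partial_r\partial_\beta f=4(r-1)(\beta-1)\psi''(Q).$$

On $\mathbb H\times\{\beta\ne1\}$, the map $Q$ is a submersion onto $(0,\infty)$. So $\psi$ is almost everywhere affine. The Laplacian of $(\alpha-1)^2+(r-1)^2$ tends to 4 as $\alpha\to\infty$, so harmonicity forces the slope of $\psi$ to be zero.■

Two one-dimensional lemmas prepare the proof of Theorem 4. For a continuous $h:\mathbb R\to\mathbb R$, put $G(x)=h(1/x)$. We say that $h$ obeys the *reflection law* if

$$xG'(x)\ \text{ is odd about }x=1,\text{ as a distribution on }\mathbb R\setminus\{0,2\}. \tag{B.4}$$

**Lemma B.2**: The functions $h_\lambda$ are exactly the continuous functions that vanish at 1, are nonincreasing on $[0,1]$ and obey (B.4). They satisfy $h_\lambda(\rho)=\lambda((\rho,1))$ on $[0,1]$ and $\int h_\lambda(\rho)(1+\rho^2)^{-1}d\rho<\infty$. If $\lambda$ has full support, then $h_\lambda(\rho)>0$ for $\rho\ne1$.

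*Proof*: If $(2q-1)\rho>q$, then $1\le|2q-1|+2q\le|2q-1|(1+2|\rho|)$. Hence $h_q(\rho)\le2+2|\rho|$. At a given $\rho$, the function $h_q$ is discontinuous for at most two values of $q$. Dominated convergence shows that $h_\lambda$ is continuous.

The second term of (4.5) vanishes on $[0,1]$, which gives the formula there. That term is supported on a half-line at distance $q/|2q-1|$ from 0. Its integral against $(1+\rho^2)^{-1}$ is therefore at most $\min\{\pi/(2|2q-1|),1/q\}\le4$. For $\rho\ne1$ we have $h_q(\rho)>0$ for all $q$ near 1, which gives the positivity.

Put $k=1/q-1$ and $G_q(x)=h_q(1/x)$. Then

$$G_q(x)=\mathbb 1\{x<0\text{ or }x>1+k\}+\frac{\mathbb 1\{x\text{ lies strictly between }0\text{ and }1-k\}}{q|1-k|}.$$

On $\mathbb R\setminus\{0\}$ this gives $xG_q'=(\delta_{1+k}-\delta_{1-k})/q$. Integrating in $q$ proves (B.4) for $h_\lambda$.

Conversely, let $h$ have the stated properties. Define $\lambda$ by $\lambda((\rho,1))=h(\rho)$ on $[0,1]$. The difference $h(1/x)-h_\lambda(1/x)$ vanishes on $[1,\infty)$. By (B.4), it is constant on $(0,1)$ and on $(-\infty,0)$. Letting $x\uparrow1$ and $x\to-\infty$ shows that both constants are zero.■

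**Lemma B.3**: Let $\underline t$ have a density $p$ that is a nonincreasing function of the distance from $m\in\mathbb R$. Then $\mathbb E[h_\lambda(s/\underline t)]$ is minimized at $s=m$, where it is at most $\lambda((0,1))$. The minimizer is unique if $\lambda$ has full support, or if $\lambda\ne0$ and $\underline t$ is normal.

*Proof*: Let $k=1/q-1\ne1$. Up to null sets, the event $s/\underline t\ge q$ says that $\underline t$ lies between 0 and $(1+k)s$. The event $(2q-1)s/\underline t>q$ says that $\underline t$ lies between 0 and $(1-k)s$. Substituting $t=(1\pm k)v$ in the two probabilities gives

$$\mathbb E[h_q(s/\underline t)]=1+\frac1q\int_0^s\big(p(v-k|v|)-p(v+k|v|)\big)\,dv. \tag{B.5}$$

The integrand is nonnegative for $v>m$ and nonpositive for $v<m$. So $s=m$ is a minimizer, and comparison with $s=0$ bounds the minimum by 1. For normal $p$, these signs are strict when $v\notin\{0,m\}$. Integrating against $\lambda$ proves every assertion except uniqueness under full support.

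For that case, fix $s\ne m$. Let $J(k)\ge0$ be the integral from $m$ to $s$ of the integrand in (B.5). By Tonelli's theorem,

$$\int_0^\infty J(k)\,dk=\int_m^s\frac{\Pr(\underline t<v)-\Pr(\underline t>v)}{|v|}\,dv>0.$$

The function $J$ is continuous for $k\ne1$, because the distribution function of $\underline t$ is continuous. Hence $J>0$ on an open interval. The corresponding values of $q$ have positive $\lambda$-measure.■

**Proof B.5** (Theorem 4):

**Sufficiency, (iii) ⇒ (i).** By Lemma B.2 and Section 3.2, every pair $\lambda,\kappa$ defines a continuous $f\ge0$ with $f(1,1)=0$. The measures are recovered from $f$ by the stated formulas.

Write $z_c=(\operatorname{Re}\zeta)y_c+(\operatorname{Im}\zeta)y_c^\perp$, where $y_c^\perp$ is orthogonal to $\mathbf 1$ and $y_c$ and has the norm of $y_c$. If $\underline\omega$ is uniform on $S$, then $\langle\underline\omega,y_c^\perp\rangle/\langle\underline\omega,y_c\rangle$ is standard Cauchy. Let $\sigma$ be the uniform probability measure on $S$. By (3.3),

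$$L(z,y)=\int_Sh_\lambda\!\left(\frac{\langle\omega,z\rangle}{\langle\omega,y\rangle}\right)d\sigma(\omega)+h_\kappa\!\left(\frac{\langle\mathbf 1,z\rangle}{\langle\mathbf 1,y\rangle}\right). \tag{B.6}$$

Apply Lemma B.3 to each projection. By Tonelli's theorem, $L$ is $\mathcal U$-consistent and

$$\mathbb E[L(m,\underline y)]\le\lambda((0,1))+\kappa((0,1)). \tag{B.7}$$

If $z\ne m$, then either $\langle\mathbf 1,z-m\rangle\ne0$, or $\langle\omega,z-m\rangle\ne0$ for almost all $\omega\in S$. Lemma B.3 therefore gives both sufficient conditions for strictness. If $\lambda=0$ or $\kappa=0$, the loss ignores $z_c$ or $\mu(z)$ and is not strictly consistent.

**Reduction for the converse.** Both (i) and (ii) imply $\mathcal N$-consistency. By Theorem 3 and continuity, $f(\zeta,\beta)=u(\zeta)+g(\beta)$ everywhere, with $u=f(\cdot,1)$ and $g=f(1,\cdot)$. Both summands are nonnegative and continuous, and $u$ is harmonic in $\mathbb H$. Put $h=u|_{\mathbb R}$.

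**Monotonicity, (i) ⇒ (ii).** Choose $m$ with $m_c\ne0$ and $\mu(m)\ne0$. Let $\underline y=\underline t\,m$, where $\underline t$ is uniform on $[1-a,1+a]$ and $a>0$. This distribution belongs to $\mathcal U$. The prediction $\mu(m)\mathbf 1+sm_c$ gives $(\zeta,\beta)=(s/\underline t,1/\underline t)$. Hence $\mathbb E[h(s/\underline t)]$ is finite and minimal at $s=1$. In particular, $G(x)=h(1/x)$ is locally integrable on $\mathbb R$.

Put $\Psi(x)=xG(x)-\int_1^xG$ for $x\ne0$, so that $\Psi'=xG'$. For $s>0$ and $a\ne1$,

$$\frac d{ds}\,2a\,\mathbb E[h(s/\underline t)]=\frac d{ds}\left(s\int_{(1-a)/s}^{(1+a)/s}G\right)=\Psi\Big(\frac{1-a}s\Big)-\Psi\Big(\frac{1+a}s\Big).$$

This vanishes at $s=1$, so $\Psi(x)=\Psi(2-x)$ for $x\notin\{0,2\}$.

Let $\chi\ge0$ be a test function on $(0,\infty)\setminus\{1\}$. The function $s\mapsto\int2a\,\mathbb E[h(s/\underline t)]\chi(a)\,da$ is minimal at 1. Near 1, its derivative is

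$$\int\left[\Psi\Big(2-\frac{1-a}s\Big)-\Psi\Big(\frac{1+a}s\Big)\right]\chi(a)\,da.$$

A change of variables moves the dependence on $s$ to $\chi$, so this expression is smooth in $s$. Its derivative at 1 is $2\langle\Psi'(1+\cdot),\chi\rangle$, which must be nonnegative. Thus $G$ is nondecreasing on $(1,2)$ and on $(2,\infty)$. By continuity, $h$ is nonincreasing on $[0,1]$. The predictions $s\mu(m)\mathbf 1+m_c$ give the same conclusion for $g$.

**Representation, (ii) ⇒ (iii).** Use the coordinates of Proof B.4 and vary $z_0$ and $z'$ separately. The loss $g(z_0/y_0)$ is then consistent for all one-dimensional normal distributions. The loss $u(\zeta)$ is consistent for a class of the form (3.1) in dimension $d-1$. Theorem 1 applies to each.

First let $G(x)=g(1/x)$. For $z_0>0$ and $y_0\ne0$, the $z_0$-derivative of $g(z_0/y_0)$ is $-xG'(x)/z_0$, where $x=y_0/z_0$. The reflection $y_0\mapsto2z_0-y_0$ sends $x$ to $2-x$. So $g$ obeys (B.4), and $g=h_\kappa$ by Lemma B.2.

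Next put $x=x_1+ix_2=1/\bar\zeta$ and $U(x)=u(\zeta)$. The function $U$ is harmonic in $\mathbb H$ and continuous on $\overline{\mathbb H}\setminus\{0\}$. The reflection $y'\mapsto2z'-y'$ sends $x$ to $2-\bar x$. Moreover, $N_zu=-W$, where $W=x_1\partial_1U+x_2\partial_2U$. Theorem 1 therefore gives

$$W(2-\bar x)=-W(x),\qquad x\in\mathbb H. \tag{B.8}$$

By the interior gradient estimate, $x_2|\nabla U(x)|$ is at most a constant times the oscillation of $U$ on the disc of center $x$ and radius $x_2$. Hence

$$x_2|\nabla U(x)|\to0\quad\text{as }x_2\downarrow0,\text{ locally uniformly in }x_1\ne0. \tag{B.9}$$

Now let $G(x_1)=h(1/x_1)$. By (B.9), $W(x_1+ix_2)$ converges to $x_1G'(x_1)$ as a distribution on $\mathbb R\setminus\{0\}$. Eq. (B.8) then shows that $h$ obeys (B.4). So $h=h_\lambda$ by Lemma B.2.

By (3.4), $u=P[h_\lambda]+c\operatorname{Im}\zeta$ with $c\ge0$. Thus $U(i\varepsilon)=u(i/\varepsilon)\ge c/\varepsilon$. On the other hand, (B.8) and (B.9) give

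$$\varepsilon\frac d{d\varepsilon}U(i\varepsilon)=W(i\varepsilon)=-W(2+i\varepsilon)=o(1/\varepsilon).$$

Integrating gives $U(i\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\downarrow0$. Hence $c=0$, which proves (4.6).■

**Proof B.6** (Proposition 1):

Let $0<\varepsilon<1$ and $c=(1-\varepsilon)/\varepsilon$. The mixture $(1-\varepsilon)N_d(m,\Sigma)+\varepsilon N_d(-cm,c^2\Sigma)$ has mean zero. Compare the predictions $m$ and $0$, and use scale invariance:

$$(1-\varepsilon)\big[R(m,m,\Sigma)-R(0,m,\Sigma)\big]+\varepsilon\big[R(m/c,-m,\Sigma)-R(0,-m,\Sigma)\big]\ge0.$$

By Theorem 1, (3.2) holds, so the second bracket stays bounded as $\varepsilon\downarrow0$. Hence $R(0,m,\Sigma)\le R(m,m,\Sigma)$.■

**Proof B.7** (Corollary 3):

We have $w=(2\zeta-1+i)/(1+i)$. On $\overline{\mathbb H}$, therefore, $|w|\ge2^{-1/2}$ and $\arg w\in(-\pi/4,3\pi/4)$. The function $\Lambda=(2/\pi)\operatorname{Re}[(1-i)\log w]$ is harmonic, continuous up to the boundary, bounded below and of logarithmic growth. By (3.4), $\Lambda=P[h]$ with $h=\Lambda|_{\mathbb R}$.

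Direct computation gives $h(0)=1$, $h(1)=0$ and

$$h'(\rho)=\frac4\pi\,\frac{\rho-1}{\rho^2+(1-\rho)^2},\qquad xG'(x)=\frac4\pi\,\frac{x-1}{1+(x-1)^2}.$$

By Lemma B.2, $h=h_\lambda$ for a probability measure $\lambda$ of full support. It follows that $\Lambda\ge0$, with equality only at 1. Theorem 4 and (B.7) give strict consistency and the bound 2. Finally, $(\zeta,\beta)=(1,1)$ exactly when $z=y$, and the climatology has $(\zeta,\beta)=(0,1)$.■

**Proof B.8** (Propositions 2 and 3):

Wald's theorem (van der Vaart 1998, Theorem 5.14) has the following special case. Let a nonnegative criterion be continuous in a parameter ranging over a compact metric space, and let its expectation have a unique, finite minimum. Then minimizers of its averages over independent, identically distributed data converge in probability to the minimizer of the expectation.

The summands in (5.3) are nonnegative and continuous in $\theta$. Apply Corollary 3 conditionally on $\underline x$. Their expectation is at most 2 at $\theta_0$ and strictly larger at every other $\theta$ than at $\theta_0$. This proves Proposition 2.

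For Proposition 3, let $(\zeta_z,\beta_z)$ and $(\zeta_m,\beta_m)$ be the components for the two predictions. Orthogonality to 1 gives $\beta_m=1$. Let $(\underline Z,\underline V,\underline Y)$ be a centered Gaussian vector with the covariance matrix of $(\underline z,\underline m,\underline y)$. Regressing $\underline Z$ and $\underline V$ on $\underline Y$ and using (3.3), we get

$$\Lambda(\zeta_z)=\mathbb E[h(\underline Z/\underline Y)],\qquad\Lambda(\zeta_m)=\mathbb E[h(\underline V/\underline Y)].$$

The variable $\underline Y-\underline V$ is independent of $(\underline Z,\underline V)$. If it is nondegenerate, apply Lemma B.3 conditionally on $(\underline Z,\underline V)$. This gives $\Lambda(\zeta_z)\ge\Lambda(\zeta_m)$, with equality only if $\underline Z=\underline V$ almost surely. If it is degenerate, then $\zeta_m=1$, and the same conclusion holds because $\Lambda$ vanishes only at 1.

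Also $\Lambda(\beta_z)\ge0=\Lambda(\beta_m)$. Equality of the two losses thus forces $\underline z-\underline m$ to be constant and $\beta_z=1$. Hence $\underline z=\underline m$ almost surely.■
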